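# One Batch Identity for Rehearsal in Continual Learning: A Short Proof of the Exact Error Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng et al. (2025) computed the forgetting and generalization error of concurrent and sequential rehearsal in overparameterized linear regression. The hard step in their proof is the interference between tasks that are fitted together, which they evaluate by inverting a partitioned Gram matrix. We give a short, self-contained proof in which the data are never partitioned by task. Rotation invariance reduces the interference to the expected entrywise product of the Gram matrix and its inverse. The rows of this product sum to one, so a single diagonal entry determines its expectation. One recursion then covers concurrent, sequential and hybrid rehearsal. Subtracting two instances of that recursion also proves the comparison results of the same paper, under weaker dimension conditions than the original proofs use.

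## 1. Introduction

In continual learning (CL), one model is trained on tasks that arrive in turn, and fitting a new task can damage its performance on earlier ones. Rehearsal counters this with a small memory of samples from old tasks. The memory can be fitted together with the new data (**concurrent rehearsal**) or afterwards, one task at a time (**sequential rehearsal**).

The main theorem of Deng et al. (2025, Theorem 5.1) gives the exact expected errors of both strategies in a Gaussian linear model. Its proof rests on ten supporting statements (their B.1–B.10). It inverts a block matrix, proves independence of projected Gaussian matrices, evaluates an inverse-Wishart mean on a random subspace, and polarizes twice. It then unrolls a separate recursion for each strategy. The answer is much simpler than this derivation.

*Question: Can the interference between tasks be read off from symmetry?*

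It can, once we work with individual samples instead of tasks. Our contributions are these.

(1) We prove the main theorem for arbitrary ground truths, noise level and number of tasks, in every dimension where its coefficients are defined. The whole proof is Lemma A.1 and Appendix B. Besides symmetry and independence, it uses only $\mathbb E[\chi^2_k]=k$ and $\mathbb E[1/\chi^2_k]=1/(k-2)$.

(2) We derive the comparisons between the two strategies from one difference recursion. This replaces eight further supporting lemmas (their B.11–B.18) and the case analysis built on them.

(3) The proof applies to every fixed grouping and ordering of the tasks, so hybrid rehearsal needs no separate derivation.

The statements in Section 5 carry the same numbers as their counterparts in Deng et al. We point out misprints in the originals where they affect a formula.

## 2. Related Work

**Exact errors in linear CL.** Lin et al. (2023) solved the memoryless Gaussian model by splitting each update into orthogonal parts and iterating. We keep this outer structure, as do Deng et al. (2025), to whom the rehearsal model and the theorems reproved here are due.

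Banayeeanzade et al. (2025, Theorem 3.2) found the exact task-averaged error of a minimum-norm fit to pooled tasks, by splitting the estimator into one block per task. They also treat reused memory samples, which we do not. Song et al. (2024) analyze pooled interpolation asymptotically for more general designs, and He et al. (2026) study the effect of memory size. The value of the expectation in Lemma A.1 is thus already known from Deng et al. and Banayeeanzade et al. What we add is the derivation.

**Tools.** The individual ingredients are classical. Invariance arguments for Gaussian projections and pseudoinverses appear in Belkin et al. (2020) and Cook and Forzani (2011). The formula for the diagonal of an inverse Gram matrix underlies the negative second moment identity of Tao and Vu (2010), and Lin et al. use the resulting chi-square law for the noise term. The entrywise product of a matrix with its inverse transpose, whose rows sum to one, is familiar from Fiedler (1964) and as the relative gain array of Bristol (1966). We prove what we need from these sources.

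## 3. Problem Setting

**Data model.** There are $T\ge2$ tasks with fixed ground truths $w_1^*,\dots,w_T^*\in\mathbb R^p$. A sample of task $j$ is a pair $(x,\ x^\top w_j^*+z)$, where $x\sim\mathcal N(0,I_p)$ and $z\sim\mathcal N(0,\sigma^2)$ are independent. Write $D_{jk}=\|w_j^*-w_k^*\|^2$.

**Dataset and memory.** Stage $t$ uses $m_{tj}$ samples of task $j$, where

$$m_{tt}=n\ge1,\qquad m_{tj}=\frac{M}{t-1}\quad(j<t),\qquad m_{tj}=0\quad(j>t).$$

As in Deng et al., these numbers are integers and the memory is fresh, meaning that all samples at all stages are independent. We put

$$N=n+M,\quad \alpha_{tj}=\frac{m_{tj}}p,\quad r_0=1-\frac np,\quad r=1-\frac Np,\quad \lambda(m)=\frac{p}{p-m-1},\quad \kappa=\lambda(N).$$

**Performance metrics.** Let $w_t$ be the model after stage $t$, with $w_0=0$, and let $\ell_{it}=\mathbb E\|w_t-w_i^*\|^2$. Forgetting and generalization error are

$$F_T=\frac1{T-1}\sum_{i=1}^{T-1}(\ell_{iT}-\ell_{ii}),\qquad G_T=\frac1T\sum_{i=1}^T\ell_{iT}.$$

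## 4. Sequential and Concurrent Rehearsal as Schedules

To *fit a batch* of samples is to move the model to the nearest point that interpolates them. A *schedule* fixes, for each stage $t$, an ordered partition of the tasks $1,\dots,t$. The stage-$t$ samples of each part form one batch, and the batches are fitted in order.

**Concurrent rehearsal** uses the single part $\{1,\dots,t\}$.

**Sequential rehearsal** uses the parts $\{t\},\{1\},\dots,\{t-1\}$.

We assume that every batch has at most $p-2$ samples. For concurrent rehearsal this means $p\ge N+2$. The original formulas need this too, since they divide by $p-N-1$.

Give a batch of $m$ samples the factor $1-m/p$. For $j,k\le t$ we use the following notation.

- $\rho_t$ is the product of the factors of all batches of stage $t$.
- $\pi_{tj}$ is the product of the factors of the stage-$t$ batches that come after the one containing $j$.
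- $\lambda_{tj}=\lambda(m)$, where $m$ is the size of the stage-$t$ batch containing $j$.
- $j\sim_t k$ means that $j$ and $k$ share a batch at stage $t$.

Thus $\rho_1=r_0$, $\pi_{11}=1$ and $\lambda_{11}=\lambda(n)$. For $t\ge2$, with $\beta_t=M/((t-1)p)$, the values are:

| | Concurrent | Sequential |
|---|---|---|
| $\rho_t$ | $r$ | $r_0(1-\beta_t)^{t-1}$ |
| $\pi_{tt}$ | $1$ | $(1-\beta_t)^{t-1}$ |
| $\pi_{tj}$ for $j<t$ | $1$ | $(1-\beta_t)^{t-1-j}$ |
| $\lambda_{tj}$ | $\kappa$ | $\lambda(m_{tj})$ |
| $j\sim_t k$ for $j\ne k$ | always | never |

## 5. Main Results

We first state the exact formulas and then compare the two strategies.

### 5.1 Exact Forgetting and Generalization Error

Let $R_{st}=\rho_{s+1}\cdots\rho_t$. Empty products are $1$ and empty sums are $0$. Define

$$
\begin{aligned}
d_{0t}&=R_{0t}, &
b_{jkt}&=\sum_{s=k}^tR_{st}\,\alpha_{sj}\alpha_{sk}\,\pi_{sj}\lambda_{sj}\,\mathbf 1\{j\sim_s k\}\quad(j<k),\\
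a_{jt}&=\sum_{s=j}^tR_{st}\,\alpha_{sj}\pi_{sj},\qquad &
\mathrm{noise}_t(\sigma)&=\sigma^2\sum_{s=1}^tR_{st}\sum_{j\le s}\alpha_{sj}\pi_{sj}\lambda_{sj}.
\end{aligned}\tag{1}
$$

We count each pair of tasks once. For $j<k$, set

$$d_{ijkt}=b_{jkt}+\mathbf 1\{k=i\}\,a_{jt}+\mathbf 1\{j=i\}\,a_{kt},\qquad c_i=d_{0T}-d_{0i},\qquad c_{ijk}=d_{ijkT}-d_{ijki}.$$

**Theorem 5.1.** *For every schedule, and in particular for concurrent and sequential rehearsal,*

$$F_T=\frac1{T-1}\sum_{i=1}^{T-1}\Big[c_i\|w_i^*\|^2+\sum_{j<k\le T}c_{ijk}D_{jk}+\mathrm{noise}_T(\sigma)-\mathrm{noise}_i(\sigma)\Big],$$

$$G_T=\frac1T\sum_{i=1}^{T}\Big[d_{0T}\|w_i^*\|^2+\sum_{j<k\le T}d_{ijkT}D_{jk}\Big]+\mathrm{noise}_T(\sigma).$$

Here $d_{0t}$ is the surviving share of the initial error, and $a_{jt}$ is the accumulated pull toward task $j$. The coefficient $b_{jkt}$ is the extra cost of fitting tasks $j$ and $k$ together, and it vanishes for sequential rehearsal. For concurrent rehearsal and tasks already seen, the table gives

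$$d_{0t}=r_0r^{t-1},\qquad a_{jt}=\frac np\,r^{t-j}+\sum_{s=j+1}^t\beta_sr^{t-s},$$

$$b_{jkt}=\kappa\Big[\frac np\,\beta_kr^{t-k}+\sum_{s=k+1}^t\beta_s^2r^{t-s}\Big],\qquad \mathrm{noise}_t(\sigma)=\frac{r^{t-1}n\sigma^2}{p-n-1}+(1-r^{t-1})\kappa\sigma^2.$$

Appendix B compares these coefficients with the printed ones.

**Outline of Proof of Theorem 5.1.** Consider one batch of $m$ samples with Gram matrix $\Gamma$. The features are exchangeable, whichever tasks supplied the labels. By rotation invariance, the interaction of samples $a$ and $b$ is governed by the scalar

$$K_{ab}=\mathbb E\big[\Gamma_{ab}(\Gamma^{-1})_{ab}\big].$$

The distance from one feature vector to the span of the others gives $K_{aa}=1+\frac{m-1}{p-m-1}$. Each row of $K$ sums to one because $\Gamma\Gamma^{-1}=I$. Its $m-1$ equal off-diagonal entries must therefore be $-\frac1{p-m-1}$. This determines the effect of one batch, and what remains is a scalar affine recursion.

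### 5.2 Comparing the Two Strategies

Throughout the comparisons, $M\ge1$ and $p\ge N+2$. The superscripts con and seq indicate the strategy.

**Two-task case.** Let $\hat c_1,\hat c_2$ be the coefficients of $\|w_1^*\|^2$ and $D_{12}$ in $F_2$. Let $\hat d_1,\hat d_2$ be those of $\|w_1^*\|^2+\|w_2^*\|^2$ and $D_{12}$ in $G_2$.

**Lemma 5.2.** *The coefficients $\hat c_1,\hat d_1$ are strictly smaller for concurrent rehearsal. The coefficients $\hat c_2,\hat d_2$ are strictly smaller for sequential rehearsal.*

**Theorem 5.3.** *Let $\zeta=\kappa\big[1+(1-\frac Mp)\lambda(n)+\lambda(M)\big]-\frac np\lambda(n)$. Then $\zeta>0$, and*

$$F_2^{\rm con}>F_2^{\rm seq}\iff(\kappa+1)D_{12}+\zeta\sigma^2>r_0\|w_1^*\|^2,$$

$$G_2^{\rm con}>G_2^{\rm seq}\iff(2\kappa+r_0)D_{12}+2\zeta\sigma^2>r_0\big(\|w_1^*\|^2+\|w_2^*\|^2\big).$$

The printed criterion for $G_2$ omits $\|w_2^*\|^2$ and the factor $2$ on the noise. Both are required by the formulas for $G_2$ in Appendix D of Deng et al.

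**General case.**

**Lemma 5.4.** *We have $d_{0T}^{\rm con}<d_{0T}^{\rm seq}$. If $p\ge5TN$, then $c_i^{\rm con}<c_i^{\rm seq}$ for $i<T$. If $p\ge2T^3N^2$, then for all $j<k\le T$,*

$$d_{ijkT}^{\rm con}>d_{ijkT}^{\rm seq}\quad(i\le T),\qquad c_{ijk}^{\rm con}>c_{ijk}^{\rm seq}\quad(i<T).$$

The original lemma states its dimension conditions inside the proof, where they include $p>2T^3N^2$ and $p>3T^4NnM$. Some condition is necessary. For $T=3$, $n=M=2$ and $p=6$, formula (1) gives $c_2^{\rm con}=-108/729>-116/729=c_2^{\rm seq}$.

**Theorem 5.5.** *Let $w_1^*,\dots,w_T^*$ be orthonormal and let $\sigma\ge0$. Then $G_T^{\rm con}>G_T^{\rm seq}$. If $p\ge5TN$, then also $F_T^{\rm con}>F_T^{\rm seq}$.*

**Remark.** Deng et al. write their hypothesis as $M\ge2$ and $p=\mathcal O(T^4n^2M^2)$. Their proof uses it as a lower bound on $p$, requiring in particular $p>2T^2NnM$, which implies $p\ge5TN$. That proof also uses $n\ge M+1$ and leaves out the noise terms. We need neither restriction. We make no claim about the forgetting comparison when $p<5TN$.

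## 6. Implications for Hybrid Rehearsal

Hybrid rehearsal fits task $t$ together with a set $I_t$ of similar old tasks and then revisits the others one at a time. When the sets and the order are fixed in advance, this is a schedule with

$$\rho_t=\big(r_0-|I_t|\beta_t\big)(1-\beta_t)^{t-1-|I_t|}\qquad(t\ge2).$$

Theorem 5.1 therefore gives its errors, which Deng et al. derive separately in their Appendix H. A different rehearsal order changes only the factors $\pi_{tj}$. Schedules chosen by inspecting the training samples are not covered.

## 7. Conclusion

In this model, each pair of samples in a batch of size $m$ adds to the error the squared distance between their ground truths, divided by $p(p-m-1)$. Symmetry and $\Gamma\Gamma^{-1}=I$ determine this constant from one chi-square calculation. The exact formulas follow by iterating, and the comparisons by subtracting.

## References

- Banayeeanzade, A., Soltanolkotabi, M., and Rostami, M. Theoretical insights into overparameterized models in multi-task and replay-based continual learning. *TMLR*, 2025. arXiv:2408.16939.
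- Belkin, M., Hsu, D., and Xu, J. Two models of double descent for weak features. *SIAM J. Math. Data Sci.*, 2020.
- Bristol, E. On a new measure of interaction for multivariable process control. *IEEE Trans. Automatic Control*, 1966.
- Cook, R. D. and Forzani, L. On the mean and variance of the generalized inverse of a singular Wishart matrix. *Electron. J. Statist.*, 5:146–158, 2011.
- Deng, J., Wu, Q., Ju, P., Lin, S., Liang, Y., and Shroff, N. Unlocking the power of rehearsal in continual learning: A theoretical perspective. *ICML*, 2025. arXiv:2506.00205.
- Fiedler, M. Relations between the diagonal elements of two mutually inverse positive definite matrices. *Czechoslovak Math. J.*, 14:39–51, 1964.
- He, J., Bai, L., and Yang, X. Understanding the role of rehearsal scale in continual learning under varying model capacities. arXiv:2602.20791, 2026.
- Lin, S., Ju, P., Liang, Y., and Shroff, N. Theory on forgetting and generalization of continual learning. *ICML*, 2023. arXiv:2302.05836.
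- Song, Y., Gu, K., Dörnemann, N., Bhattacharya, S., and Sur, P. Quantifying the effect of distribution shift on minimum norm interpolation. arXiv:2406.13944, 2024 (revised 2026).
- Tao, T. and Vu, V. Random matrices: Universality of ESDs and the circular law (with an appendix by M. Krishnapur). *Ann. Probab.*, 2010.

---

# Supplementary Materials

## A. Supporting Lemma

**Lemma A.1 (one batch).** *Let $1\le m\le p-2$ and fix $w,v,u_1,\dots,u_m\in\mathbb R^p$. Let $y_a=x_a^\top u_a+z_a$, where all $x_a\sim\mathcal N(0,I_p)$ and $z_a\sim\mathcal N(0,\sigma^2)$ are independent. Let $w^+$ be the point nearest to $w$ with $x_a^\top w^+=y_a$ for all $a$. Then*

$$\mathbb E\|w^+-v\|^2=\Big(1-\frac mp\Big)\|w-v\|^2+\frac1p\sum_a\Big(\|u_a-v\|^2+\lambda(m)\sigma^2\Big)+\frac{\lambda(m)}{p^2}\sum_{a<b}\|u_a-u_b\|^2 .$$

*Proof.* Subtracting $v$ from $w$ and from every $u_a$ subtracts $v$ from $w^+$, so we may take $v=0$. Let $X=[x_1,\dots,x_m]$ and $\Gamma=X^\top X$, which is almost surely invertible. Let $P=X\Gamma^{-1}X^\top$ be the projection onto the span of the columns. Then $w^+=(I-P)w+X\Gamma^{-1}y$, and the two summands are orthogonal. Hence

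$$\|w^+\|^2=\|w\|^2-w^\top Pw+y^\top\Gamma^{-1}y.\tag{2}$$

Put $\gamma=1/(p-m-1)$ and $K_{ab}=\mathbb E[\Gamma_{ab}(\Gamma^{-1})_{ab}]$.

*The diagonal.* Let $\xi$ be the component of $x_a$ orthogonal to the other columns, and let $U=\|\xi\|^2$. The only nonzero entry of $X^\top\xi$ is $U$, in position $a$. So $U=\xi^\top P\xi=U^2(\Gamma^{-1})_{aa}$, that is, $(\Gamma^{-1})_{aa}=1/U$.

Given the other columns, $U$ and $V=\|x_a\|^2-U$ are the squared norms of complementary projections of a standard Gaussian vector. They are therefore independent, with laws $\chi^2_{p-m+1}$ and $\chi^2_{m-1}$. Thus

$$\mathbb E(\Gamma^{-1})_{aa}=\gamma,\qquad K_{aa}=\mathbb E[1+V/U]=1+(m-1)\gamma .$$

Since $(\Gamma^{-1})_{ab}^2\le(\Gamma^{-1})_{aa}(\Gamma^{-1})_{bb}$, Cauchy–Schwarz now shows that every expectation below is finite.

*The off-diagonal.* We have $\sum_b\Gamma_{ab}(\Gamma^{-1})_{ab}=(\Gamma\Gamma^{-1})_{aa}=1$, so each row of $K$ sums to one. The columns of $X$ are exchangeable, so all off-diagonal entries of $K$ are equal. Hence $K_{ab}=-\gamma$ for $a\ne b$.

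*Rotation invariance.* For any orthogonal matrix $O$, replacing $X$ by $OX$ changes neither $\Gamma$ nor the law of $X$. So $\mathbb E[(\Gamma^{-1})_{ab}\,x_ax_b^\top]$ commutes with every orthogonal matrix and is a multiple of $I_p$. Its trace is $K_{ab}$, which gives

$$\mathbb E\big[(\Gamma^{-1})_{ab}\,x_ax_b^\top\big]=\frac{K_{ab}}p\,I_p.\tag{3}$$

Summing (3) over $a,b$ gives $\mathbb EP=\frac mpI_p$. Because the noise is centered and independent of $X$, (3) also gives

$$
\begin{aligned}
\mathbb E[y^\top\Gamma^{-1}y]&=\frac1p\sum_{a,b}K_{ab}\langle u_a,u_b\rangle+m\gamma\sigma^2\\
&=\frac1p\sum_a\|u_a\|^2+\frac\gamma p\sum_{a<b}\|u_a-u_b\|^2+m\gamma\sigma^2 .
\end{aligned}
$$

Take expectations in (2) and use $\gamma=\lambda(m)/p$. ∎

## B. Proof of Theorem 5.1

Each batch is independent of the model from which its fit starts. We may therefore condition on that model and apply Lemma A.1, with $v=w_i^*$ and with $u_a$ the ground truth of sample $a$. An empty batch changes nothing.

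A stage-$t$ batch of size $m$ thus multiplies the expected error by $1-m/p$ and then adds

- $\alpha_{tj}(D_{ij}+\lambda(m)\sigma^2)$ for each task $j$ in the batch, and
- $\lambda(m)\alpha_{tj}\alpha_{tk}D_{jk}$ for each pair of tasks $j<k$ in the batch.

The later batches of the stage multiply these additions by $\pi_{tj}$. Therefore

$$\ell_{it}=\rho_t\,\ell_{i,t-1}+\sum_{j\le t}\alpha_{tj}\pi_{tj}\big(D_{ij}+\lambda_{tj}\sigma^2\big)+\sum_{\substack{j<k\le t\\ j\sim_t k}}\alpha_{tj}\alpha_{tk}\,\pi_{tj}\lambda_{tj}\,D_{jk}.\tag{4}$$

We start from $\ell_{i0}=\|w_i^*\|^2$. Whatever is added at stage $s$ has been multiplied by $R_{st}$ at the end of stage $t$. With the coefficients (1), this says

$$
\begin{aligned}
\ell_{it}&=d_{0t}\|w_i^*\|^2+\sum_ja_{jt}D_{ij}+\sum_{j<k}b_{jkt}D_{jk}+\mathrm{noise}_t(\sigma)\\
&=d_{0t}\|w_i^*\|^2+\sum_{j<k}d_{ijkt}D_{jk}+\mathrm{noise}_t(\sigma).
\end{aligned}
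$$

Substituting into the definitions of $F_T$ and $G_T$ proves the theorem. ∎

**Relation to the printed coefficients.** For the two strategies, (4) agrees with the one-stage recursions in Appendix C of Deng et al. At $T=2$ it gives the four formulas that open their Appendix D. Their Theorem 5.1 and Proposition C.2 contain some misprints, which our statement corrects.

- In $F_T$, the indices $j,k$ must run to $T$. Otherwise $F_2$ would have no $D_{12}$ term.
- In the concurrent coefficients, $\frac np r^{t-j-1}$ should be $\frac np r^{t-j}$, and pair terms arise only at stages where both tasks are present. Their unrolled equation has both points right.
- The sequential $c_i$ should use the sequential $d_{0i}$.
- The first-stage noise is $n\sigma^2/(p-n-1)$. The printed concurrent noise gives it an extra factor $r_0$. The printed sequential noise omits it, and uses the memory allocation of stage $t$ at the earlier stages too.

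## C. Proof of Lemma 5.2 and Theorem 5.3

### C.1 The difference recursion

This subsection holds for every $T$ and is used again in Appendices D and E. From now on, $\rho_t$ and $\pi_{tj}$ denote the sequential values. They lie in $[r,1]$, because $\prod(1-\alpha)\ge1-\sum\alpha$. Write $j\prec k$ if sequential rehearsal fits $j$ before $k$ at stage $t$. Telescoping the products gives

$$1-\rho_t=\sum_{j\le t}\alpha_{tj}\pi_{tj},\qquad 1-\pi_{tj}=\sum_{k\succ j}\alpha_{tk}\pi_{tk}.\tag{5}$$

For $t\ge2$, put $g_{tj}=\alpha_{tj}(1-\pi_{tj})\ge0$, with $g_{tj}=0$ for $j>t$. Define

$$g_t=\sum_jg_{tj},\qquad h_t=\sum_{j\le t}\alpha_{tj}\pi_{tj}\big(\kappa-\lambda(m_{tj})\big),$$

$$e_t=\sum_{j<k}\alpha_{tj}\alpha_{tk}=\frac1{p^2}\Big(nM+\frac{M^2(t-2)}{2(t-1)}\Big).$$

The sequence $e_t$ is positive, nondecreasing and at most $NM/p^2$. By (5),

$$g_t=\rho_t-r=\sum_{j\prec k}\alpha_{tj}\alpha_{tk}\pi_{tk}.$$

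Also $\kappa-\lambda(m_{tj})=\kappa\,\lambda(m_{tj})\sum_{k\ne j}\alpha_{tk}$, and $1\le\lambda(m_{tj})\le\kappa$. Hence

$$re_t\le g_t\le e_t,\qquad 0\le h_t\le2\kappa^2e_t.\tag{6}$$

Let $\Delta_{it}=\ell_{it}^{\rm con}-\ell_{it}^{\rm seq}$, so that $\Delta_{i1}=0$. Subtracting the two instances of (4) gives $\Delta_{it}=r\Delta_{i,t-1}+S_{it}$ for $t\ge2$, where

$$S_{it}=\sum_jg_{tj}D_{ij}+\kappa\sum_{j<k}\alpha_{tj}\alpha_{tk}D_{jk}+(\kappa g_t+h_t)\sigma^2-g_t\,\ell^{\rm seq}_{i,t-1}.\tag{7}$$

The coefficients (1) were obtained by unrolling (4) with $\|w_i^*\|^2$, the $D_{jk}$ for $j<k$, and $\sigma^2$ treated as symbols. So this recursion also holds coefficient by coefficient.

### C.2 Two tasks

At $t=2$ we have $g_{21}=0$, $g_{22}=g_2=e_2=nM/p^2$ and $h_2=e_2\kappa[(1-\frac Mp)\lambda(n)+\lambda(M)]$. Moreover,

$$\ell_{i1}=r_0\|w_i^*\|^2+\frac np\big(D_{i1}+\lambda(n)\sigma^2\big).$$

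So (7) gives

$$\Delta_{12}=e_2\big[(\kappa+1)D_{12}+\zeta\sigma^2-r_0\|w_1^*\|^2\big],$$

$$\Delta_{22}=e_2\big[(\kappa-\tfrac np)D_{12}+\zeta\sigma^2-r_0\|w_2^*\|^2\big].$$

Here $\zeta>0$ because $\kappa\ge\lambda(n)$ and $n<p$. Both statements now follow from $F_2^{\rm con}-F_2^{\rm seq}=\Delta_{12}$ and $G_2^{\rm con}-G_2^{\rm seq}=\frac12(\Delta_{12}+\Delta_{22})$. ∎

## D. Proof of Lemma 5.4

**Lemma D.1.** *Let $\delta_1=0$ and $\delta_t=r\delta_{t-1}+s_t$, where $r^te_t\le s_t\le4\kappa^2e_t$ for $2\le t\le T$. Then $\delta_T>0$. If $p\ge5TN$, then $\delta_1<\delta_2<\dots<\delta_T$.*

*Proof.* The first claim holds because $r>0$ and every $s_t>0$. Now let $p\ge5TN$. Then $1/\kappa=1-(N+1)/p>1-1/T$, so $\kappa^2(T-2)<T$. Since $e_t$ is nondecreasing, $\delta_{t-1}\le4\kappa^2(t-2)e_t<4Te_t$. Bernoulli's inequality gives $r^t\ge1-TN/p$. Therefore

$$\delta_t-\delta_{t-1}=s_t-\frac Np\,\delta_{t-1}>e_t\Big(1-\frac{5TN}p\Big)\ge0.\qquad∎$$

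**Norm coefficients.** The sequence $\delta_t=d_{0t}^{\rm seq}-d_{0t}^{\rm con}$ satisfies the recursion of Lemma D.1 with $s_t=g_t\,d^{\rm seq}_{0,t-1}$. By (6), $r^te_t\le s_t\le e_t$. Since $c_i^{\rm seq}-c_i^{\rm con}=\delta_T-\delta_i$, the first two claims of Lemma 5.4 follow.

**Distance coefficients.** Assume $p\ge2T^3N^2$, so that $\kappa\le2$. Fix $i$ and $j<k$, and now let $\delta_t=d^{\rm con}_{ijkt}-d^{\rm seq}_{ijkt}$. Then $\delta_1=0$. By (7), $\delta_t=r\delta_{t-1}+s_t$ with

$$s_t=\kappa\alpha_{tj}\alpha_{tk}+\mathbf 1\{k=i\}g_{tj}+\mathbf 1\{j=i\}g_{tk}-g_t\,d^{\rm seq}_{ijk,t-1}.$$

By (1), $d^{\rm seq}_{ijk,t-1}$ is a sum of at most $t-1$ terms from $[0,N/p]$. With (6), this gives

$$\alpha_{tj}\alpha_{tk}-(t-1)\frac Np\,e_T\le s_t\le3e_T.$$

Hence $\delta_{t-1}\le3(t-1)e_T$, and

$$\delta_t-\delta_{t-1}=s_t-\frac Np\,\delta_{t-1}\ge\alpha_{tj}\alpha_{tk}-4(t-1)\frac Np\,e_T .$$

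For $1\le u<T$, sum this over $u<t\le T$. Since $\alpha_{Tj}=M/((T-1)p)$, $\alpha_{Tk}\ge1/p$ and $e_T\le NM/p^2$, we obtain

$$\delta_T-\delta_u\ge\alpha_{Tj}\alpha_{Tk}-2T^2\frac Np\,e_T>\frac{M}{Tp^2}-\frac{2T^2N^2M}{p^3}\ge0.$$

Taking $u=1$ compares $d_{ijkT}$, and taking $u=i$ compares $c_{ijk}$. ∎

## E. Proof of Theorem 5.5

Orthonormality gives $\ell_{i0}=1$ and $D_{jk}=2$ for $j\ne k$. With $C=2+\kappa\sigma^2$, equation (7) becomes

$$S_{it}=g_t\big(C-\ell^{\rm seq}_{i,t-1}\big)+2(\kappa e_t-g_{ti})+h_t\sigma^2 .$$

By (4) and (5), $\ell^{\rm seq}_{it}\le\rho_t\ell^{\rm seq}_{i,t-1}+(1-\rho_t)C$ for every $t\ge1$. Induction from $C-\ell_{i0}\ge1+\sigma^2$ then gives

$$r^{t-1}(1+\sigma^2)\le C-\ell^{\rm seq}_{i,t-1}\le C.$$

Combining this with (6) and $0\le g_{ti}\le e_t$, we get

$$r^te_t(1+\sigma^2)\le S_{it}\le e_t\big(2+\kappa\sigma^2+2\kappa+2\kappa^2\sigma^2\big)\le4\kappa^2e_t(1+\sigma^2).$$

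So Lemma D.1 applies to $\delta_t=\Delta_{it}/(1+\sigma^2)$ for each $i$. It gives $\Delta_{iT}>0$ for all $i$. When $p\ge5TN$, it also gives $\Delta_{iT}>\Delta_{ii}$ for all $i<T$. Averaging over $i$ proves both claims. ∎
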